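# Impossibility of classification with rare and weak features when a few training samples are forged

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin's phase diagram for two-class classification assumes that every training sample is genuine. We let a forger, who knows the useful features and sees the training set but not the test vector, replace some of the samples. We work in the Gaussian rare/weak model with $p$ independent features, $n=p^\theta$ samples, and a useful fraction $p^{-\beta}$, where $(1-\theta)/2<\beta<1-\theta$. Forging $o(n)$ samples does not move the phase boundary. Forging a small fraction $\eta$ moves it by $(C^*+o(1))\sqrt\eta$, with an explicit constant that is positive when $\beta<3(1-\theta)/4$; the worst forgery leaves the distribution of the training set unchanged. We also find an explicit exponent $\kappa^*\in[\theta/2,\theta)$ at each point above Jin's boundary. With $p^\kappa$ forged samples, a polynomial-time classifier succeeds if $\kappa<\kappa^*$. If $\kappa>\kappa^*$, some forgery makes every low-degree polynomial of the data asymptotically uncorrelated with the label.

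adversarial contamination | low-degree polynomials | phase diagram | region of impossibility | sum of squares

Jin (1) identified a region of parameter space in which useful features exist but no trained classifier can exploit them. Ingster, Pouet, and Tsybakov (2) found the same boundary independently. Above it, thresholding the z scores succeeds (2, 3), so the boundary is final if the training data can be trusted.

We ask how much of the region of possibility survives when some records are fabricated. Near the moderately sparse part of the boundary, almost all selected features are useless. A forger can let useless features take the places of the useful ones and leave no trace. This costs the scientist far more than losing the records would.

A second effect appears with only a vanishing fraction of forged records. The forger can push the useful features back into the bulk of the z scores and conceal the operation up to a high moment. Exhaustive search still succeeds, but low-degree methods fail. We locate the number of records at which this attack starts to work, and give an efficient classifier that withstands every attack below that number.

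## Classification When Some Training Samples Are Forged

Let $I_1,\dots,I_p$ be iid Bernoulli($\epsilon$) and $\mu(l)=\mu_0I_l$. The training samples are $X_i\sim N(Y_i\mu,I_p)$, $1\le i\le n$, with labels $Y_i=\pm1$. The test vector is $X\sim N(Y\mu,I_p)$, where $Y=\pm1$ with equal probability. The *training matrix* has rows $x_i=Y_iX_i=\mu+\xi_i$, and the z scores are $Z=n^{-1/2}\sum_ix_i$. We use the regular-growth calibration of ref. 1, ignoring integer rounding:

$$n=p^\theta,\quad \epsilon=p^{-\beta},\quad \tau=\sqrt n\,\mu_0=\sqrt{2r\log p},\qquad 0<\theta<1,\quad \tfrac{1-\theta}2<\beta<1-\theta. \qquad [1]$$

Eq. **1** is assumed throughout. For $\beta<(1-\theta)/2$ the sign of $\sum_lX(l)$ succeeds without training, and for $\beta>1-\theta$ even knowing $\mu$ is not enough. Jin's boundary is $r=\rho$, where

$$\rho=\begin{cases}\beta-(1-\theta)/2,&\beta\le 3(1-\theta)/4,\\ \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>3(1-\theta)/4.\end{cases}$$

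**Definition 1:** An *$m$-forgery* is a possibly randomized rule that sees $\mu$ and the training set, but not $(Y,X)$, and replaces at most $m$ of the pairs $(Y_i,X_i)$. The classifier knows $(\beta,r,\theta,m)$ but not which pairs were replaced.

**Impossibility of Classification.** Define

$$C^*=2\sqrt{\rho\cdot\min\{\theta,(\beta-3\rho)_+\}}.$$

This is positive exactly when $\beta<3(1-\theta)/4$.

**Theorem 1.** *Fix $C>0$, let $\eta>0$ be a sufficiently small constant, and let $r=\rho+C\sqrt\eta$.*

*(a) If $C<C^*$, there is an $\eta n$-forgery under which the training set has exactly its original distribution and the error of every sequence of classifiers tends to $1/2$.*

*(b) If $C>C^*$, there is a classifier whose error tends to $0$ uniformly over $\eta n$-forgeries.*

*The conclusion of (b) also holds for any fixed $r>\rho$ and sufficiently small $\eta$, and hence whenever $m=o(n)$.*

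Discarding a prespecified fraction $\eta$ of the samples only replaces $r$ by $(1-\eta)r$. Forging them has an effect of order $\sqrt\eta$ when $C^*>0$.

**The Breakdown Exponent.** The classifier in *Theorem 1* searches over subsets of the samples. To describe what efficient methods achieve, fix $r>\rho$, let $r_0=2\beta+\theta-1$, and define

$$b=\begin{cases}\beta+(\sqrt r-\sqrt{2r-r_0})^2,&r<r_0,\\ \beta,&r\ge r_0,\end{cases}\qquad \kappa^*=\sup_{j=1,2,\dots}\min\Big\{\theta-\frac bj,\ \frac\theta2+\frac{1-2b}{2j}\Big\}. \qquad [2]$$

About $p^{1-b}$ useful features pass the lowest threshold that classifies successfully. The first term of the minimum is the smaller one when $j\le1/\theta$. It follows that $\kappa^*=\theta/2$ if $b\ge1/2$. If $b<1/2$, the supremum is attained at $\lfloor1/\theta\rfloor$ or $\lceil1/\theta\rceil$, and $\theta/2<\kappa^*\le\theta(1-b)$, with equality exactly when $1/\theta$ is an integer.

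**Theorem 2.** *Let $r>\rho$ and $\kappa^*<\kappa<\theta$. There are a $p^\kappa$-forgery and a constant $c>0$ such that, for large $p$, every polynomial $S$ of degree at most $p^c$ in the forged training matrix and $X$ satisfies*

$$|E[YS]|\le p^{-c}\,(E[S^2])^{1/2}.$$

**Theorem 3.** *Let $r>\rho$ and $0\le\kappa<\kappa^*$. There is a linear classifier, trained in polynomial time, whose error tends to $0$ uniformly over $p^\kappa$-forgeries.*

*Theorem 2* is unconditional, but it concerns polynomials only. Such bounds are a standard form of evidence for computational hardness (4); we do not prove hardness for all polynomial-time classifiers. By *Theorem 1*, classification is statistically possible throughout the range of *Theorem 2*.

**Thresholds.** Write $L=\log p$, $\lambda=\sqrt{2L}$, and $\sigma=\sqrt r$. Let $L_p$ denote a generic power of $L$, and $\varphi$ the $N(0,1)$ density. The expected numbers of useful features and of all features with $Z(l)\ge z\lambda+O(1)$ are $p^{\alpha(z)+o(1)}$ and $p^{N(z)+o(1)}$, where

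$$\alpha(z)=1-\beta-(z-\sigma)_+^2,\qquad N(z)=\max\{1-z^2,\alpha(z)\}.$$

For a set $\Gamma$ of features, put $X_\Gamma=|\Gamma|^{-1/2}\sum_{l\in\Gamma}X(l)$, with $X_\emptyset=0$. If $\Gamma$ is chosen from the training data and contains $k$ useful features, then $YX_\Gamma$ is conditionally $N(\mu_0k/\sqrt{|\Gamma|},1)$. Accordingly, call $z$ *good* if $2\alpha(z)-N(z)>\theta$.

**Lemma 1.** *Let $r>\rho$ and $\Psi(z)=2\alpha(z)-(1-z^2)-\theta$. Then $\Psi$ is strictly increasing on $[0,2\sigma]$ and has a zero $z_0\in(0,2\sigma)$. Moreover, $\alpha(z_0)=1-b>\theta$ and $z_0^2<b$. In particular, every $z$ slightly larger than $z_0$ is good.*

*Proof:* We have $\Psi(z)=z^2-r_0-2(z-\sigma)_+^2$ and $r>\rho\ge r_0/2$. The zero is $\sqrt{r_0}$ if $r\ge r_0$, and $2\sigma-\sqrt{2r-r_0}$ otherwise. This gives $\alpha(z_0)=1-b$. For $r<r_0$, $b$ is strictly decreasing in $r$, and substitution shows that its value at $r=\rho$ is at most $1-\theta$. So $b<1-\theta$ in all cases. Finally, $\Psi(z_0)=0$ gives $z_0^2=2b+\theta-1<b$. ∎

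**Featurewise Forgeries.** Both lower bounds use the following construction. Choose a set $B$ of $m\le n/2$ rows uniformly at random. Let $v_B$ be the unit vector along $1_B-(m/n)1$, and let $H=\sqrt{(n-m)/m}$. For one column of the training matrix, let $T$ be its z score and $W$ its inner product with $v_B$. Adding a constant to its entries in $B$ moves $(T,W)$ in the direction $(1,H)$ and fixes the other $n-2$ orthogonal coordinates.

Call two signed densities *equivalent*, written $\equiv$, if they give the same marginal to $T-W/H$. Call a pair of probability densities *admissible* if

$$F_0\equiv\varphi(T)\varphi(W),\qquad F_1\equiv\varphi(T-\tau)\varphi(W).$$

By resampling along lines of direction $(1,H)$, an $m$-forgery can give column $l$ the density $F_{I_l}$, independently over $l$.

Let $F=(1-\epsilon)F_0+\epsilon F_1$, with $T$-marginal $f$. Let $Q$ be the law under which the features are independent, each z score has density $f$, and the remaining $n-1$ training coordinates and $X(l)$ are independent standard normal. This law depends on neither $B$ nor $Y$. Given $B$ and $Y=y$, the forged features are iid with likelihood ratio

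$$\ell_B=\frac{F(T,W)+\epsilon F_1(T,W)\chi}{f(T)\varphi(W)},\qquad \chi=e^{y\mu_0X(l)-\mu_0^2/2}-1. \qquad [3]$$

Here $E_Q\chi=0$ and $\vartheta:=E_Q\chi^2=p^{-\theta+o(1)}$.

For an independent copy $B'$, put $\omega=\langle v_B,v_{B'}\rangle=(|B\cap B'|-m^2/n)/(m-m^2/n)$. Hoeffding's comparison of the hypergeometric and binomial laws (5) gives

$$Ee^{t\omega}\le e^{4t^2/n},\qquad |t|\le m/2. \qquad [4]$$

***Proof of Theorem 1:*** *Part (a).* Here $\rho=r_0/2$, so $p\vartheta\epsilon^2e^{\tau^2}=p^{2C\sqrt\eta+o(1)}$. Choose $h$ with

$$C/(2\sqrt\rho)<h<\sqrt{\min\{\theta,\beta-3\rho\}}.$$

Then take $\zeta>0$ small, and $\eta$ small in terms of $\zeta$. Put $s=h\sqrt\eta\,\lambda$, so that $sH\le h\lambda$. Let $\mathcal D=\{|T-2\tau|\le\zeta\lambda,\ |W|\le\zeta\lambda\}$ and

$$G=\epsilon\varphi(T-\tau)\varphi(W)1_{\mathcal D},\qquad G'(T,W)=G(T+s,W+sH).$$

The forger exchanges useful and useless features:

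$$\epsilon F_1=\epsilon\varphi(T-\tau)\varphi(W)-G+G',\qquad (1-\epsilon)F_0=(1-\epsilon)\varphi(T)\varphi(W)+G-G'.$$

On the support of $G'$,

$$\frac{G'}{\varphi(T)\varphi(W)}\le p^{-\beta-(\sigma-\zeta)^2+(2\sigma+\zeta)^2+(h+\zeta)^2}\to0,$$

because $h^2<\beta-3\rho$. So the pair is admissible. The mixture $F=f(T)\varphi(W)$ is unchanged, and hence so is the law of the training set.

Now $\ell_B=1+\pi\chi$, where $\pi=\pi_1+\pi_2$, $\pi_1=\epsilon\varphi(T-\tau)1_{\mathcal D^c}/f$, and $\pi_2=G'/F$. We use $f\ge\varphi/2$ and $\varphi(T-\tau)^2/\varphi(T)=e^{\tau^2}\varphi(T-2\tau)$. On $\mathcal D$ we also have

$$\frac{\varphi(T)}{\varphi(T-s)}\le p^{-2h(2\sigma-\zeta)\sqrt\eta+h^2\eta}\le1,\qquad \frac{\varphi(W)}{\varphi(W-sH)}\le p^{(h+\zeta)^2}.$$

These give

$$\begin{aligned}
p\vartheta E_Q\pi_1^2&\le p^{2C\sqrt\eta-\zeta^2+o(1)},\\
p\vartheta E_Q\big[E_Q(\pi_2\mid T)^2\big]&\le p^{2\sqrt\eta[C-h(2\sigma-\zeta)]+h^2\eta+o(1)},\\
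p\vartheta E_Q\pi_2^2&\le p^{2C\sqrt\eta+(h+\zeta)^2+o(1)}.
\end{aligned}$$

The first two exponents are negative, and the third is less than $\theta$.

Let $R_\pi(\omega)=E[\pi(T,W)\pi(T,W')]$, where $T\sim f$ is independent of the standard normal pair $(W,W')$ with correlation $\omega$. By the Hermite expansion, $R_\pi$ is a power series with nonnegative coefficients, and for $\omega\ge0$ it is a squared seminorm of $\pi$. Thus for $|\omega|\le1/L$,

$$R_\pi(\omega)\le2E_Q\pi_1^2+2R_{\pi_2}(1/L).$$

On the support of $\pi_2$ we have $|W|=O(\sqrt L)$. There, the normal density with correlation $1/L$ is at most a constant times the product density. So $R_{\pi_2}(1/L)=O(R_{\pi_2}(0))$, and $p\vartheta R_\pi(\omega)\to0$ uniformly for $|\omega|\le1/L$.

For all $\omega$, we have $p\vartheta R_\pi(\omega)\le np^{-c}$ for some $c>0$. By Eq. **4**, $P(|\omega|>1/L)\le2e^{-n/(16L^2)}$. The second moment of the full likelihood ratio is therefore

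$$E(1+\vartheta R_\pi(\omega))^p\le1+o(1).$$

For either value of $Y$, the law of the data is within $o(1)$ of $Q$ in total variation. This proves (a).

*Part (b).* For $z\in(0,1)$, put

$$\alpha_\eta=1-\beta-\frac{(z-(1-2\eta)\sigma)_+^2}{1-2\eta}=\alpha(z)-O(\eta).$$

We first choose $z$ and $h>0$ so that, for small $\eta$,

$$2\alpha_\eta-N(z-h\sqrt\eta)>\theta,\qquad\text{and either } h^2\ge\theta\ \text{ or }\ h^2>N(z)-\alpha_\eta. \qquad [5]$$

For fixed $r>\rho$, take $z$ good and $h=1$. For $r=\rho+C\sqrt\eta$ there are two cases.

- If $\beta<3(1-\theta)/4$, take $z=2\sigma$ and $C^*<2h\sqrt\rho<C$. Then $N(z)-\alpha(z)=\beta-3r$, and the first inequality holds with margin $(2C-4h\sqrt\rho)\sqrt\eta+O(\eta)$.
- Otherwise take $z=\sqrt{1-\theta}$. Then $N(z)=\alpha(z)\ge\theta+c\sqrt\eta$ for some $c>0$. Since $N$ is 2-Lipschitz on $[0,1]$, any $h<c/2$ works.

Eq. **5** implies $\alpha_\eta>\theta$. For a set $A$ of rows, put $Z_A=n^{-1/2}\sum_{i\in A}x_i$. For $|A|=n-m$ and $A_1\subset A$ with $|A\setminus A_1|\le m$, define

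$$\Gamma_0=\{l:Z_A(l)\ge(z-h\sqrt\eta)\lambda\},\qquad \Gamma(A_1)=\{l:Z_{A_1}(l)\ge z\lambda,\ Z_{A\setminus A_1}(l)\le-h\sqrt\eta\lambda\}.$$

Call $A$ *regular* if $|\Gamma_0|\le12p^{N(z-h\sqrt\eta)}$ and $|\Gamma(A_1)|\le12\max\{p^{N(z)-h^2},n\}$ for all such $A_1$.

Before forgery, these counts are binomial with means at most one sixth of the stated bounds. Chernoff's inequality and a union bound over $3^n$ choices show that every $A$ is then regular, with probability tending to 1. Likewise, every set $A_1$ of at least $n-2m$ genuine rows has at least $p^{\alpha_\eta+o(1)}$ useful features with $Z_{A_1}(l)\ge z\lambda$.

The classifier picks a regular $A$ in the forged data; any $n-m$ untouched rows provide one. If some $|X_{\Gamma(A_1)}|$ exceeds $2\sqrt n$, it returns the sign of that statistic. Otherwise it returns the sign of $X_{\Gamma_0}$. With probability tending to 1, the noise in each of the at most $2^n$ statistics is below $2\sqrt n$ in absolute value. Since $\mu\ge0$, the first step then makes no mistake.

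Now let $A_1$ be the untouched rows of $A$. Each of the useful features just counted lies in $\Gamma_0$ or in $\Gamma(A_1)$. If half lie in $\Gamma_0$, the mean of $YX_{\Gamma_0}$ tends to infinity by Eq. **5**. If half lie in $\Gamma(A_1)$, regularity forces $N(z)-h^2\ge\alpha_\eta$, and so $h^2\ge\theta$. The squared mean of $X_{\Gamma(A_1)}$ is then at least $p^{2\alpha_\eta-N(z)+h^2-\theta+o(1)}\gg n$, and the first step decides. ∎

***Proof of Theorem 2:*** Let $\mathrm{He}_i$ be the monic Hermite polynomials. The forgery is supplied by the next lemma, which is proved at the end of the article.

**Lemma 2.** *Under the conditions of Theorem 2, there are $\delta>0$ and, for large $p$, an admissible pair such that $\ell_B\ge1-p^{-\delta}$ and, with $\Lambda=\sqrt n\,p^{-\delta}$,*

$$V_i:=E_Q\Big[E_Q\big((\ell_B-1)\mathrm{He}_i(W)\mid T,X(l)\big)^2\Big]\le p^{-1-\delta}\Lambda^i\qquad\text{for all } i\ge0.$$

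Let $S$ have degree at most $D=p^{\delta/2}$, fix $Y=y$, and write $\|\cdot\|$ for the $L^2(Q)$ norm. Eq. **4** with $t=\pm\sqrt n/2$ gives $E|\omega|^i\le6\,i!\,(2/\sqrt n)^i\le6\Lambda^{-i}$ for $i\le D$.

Let $P_B$ be the law of one forged feature. Since $\ell_B\ge1-p^{-\delta}$, the forged data can be generated as follows. Draw $B$ and an independent sample from $Q$. Then replace each feature, independently with probability $p^{-\delta}$, by a draw from the normalized remainder of $P_B$. Let $US$ be the conditional expectation of $S$ given the sample from $Q$. By Jensen's inequality,

$$E[S\mid Y=y]=E_Q[US],\qquad E[S^2\mid Y=y]\ge\|US\|^2. \qquad [6]$$

We show that $U$ is close to the identity. Write the orthogonal Hoeffding decomposition $S=\sum_{|J|\le D}S_J$. Each $S_J$ is a polynomial of degree at most $D$ in the features in $J$, with $Q$-mean zero in each of them. Then

$$US_J=\sum_{I\subset J}(1-p^{-\delta})^{|J\setminus I|}\,E_BP_B^IS_J,$$

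where $P_B^I$ integrates out the features in $I$.

For $|I|=k$, applying $E_BP_B^I$ amounts to pairing with $E_B\prod_{l\in I}(\ell_B-1)$, one factor for each feature. Only Hermite terms of total degree at most $D$ contribute. The squared norm of their sum is

$$\sum_{i_1+\dots+i_k\le D}E[\omega^{i_1+\dots+i_k}]\prod_{t=1}^k\frac{V_{i_t}}{i_t!}\le6(ep^{-1-\delta})^k.$$

Let $U_k$ collect the terms with $|I|=k$. Terms with different $J\setminus I$ are orthogonal, so Cauchy–Schwarz gives

$$\|U_kS\|^2\le\binom pk\binom Dk\,6(ep^{-1-\delta})^k\|S\|^2\le6(ep^{-\delta/2})^k\|S\|^2.$$

Also $\|U_0S-S\|\le Dp^{-\delta}\|S\|$. Hence $\|US-S\|=O(p^{-\delta/4})\|S\|$. Applying Eq. **6** for $y=\pm1$ gives $|E[YS]|=O(p^{-\delta/4})\|S\|$ and $E[S^2]\ge\|S\|^2/2$. Take $c=\delta/5$. ∎

***Proof of Theorem 3:*** Clip all entries at $\pm3\sqrt L$. With probability tending to 1, no genuine entry changes. If $\kappa<\theta/2$, every z score is now within $6m\sqrt{L/n}=o(1)$ of its true value, and a good threshold succeeds.

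Suppose $\theta/2\le\kappa<\kappa^*$. By Eq. **2** and *Lemma 1*, we can choose $j\le\lceil1/\theta\rceil$, a good $z$, and a power $K$ of $p$ such that

$$n+(m/n)^j\sqrt{p(p+n^j)}\ \ll\ K\ \ll\ p^{\alpha(z)}, \qquad [7]$$

each by a positive power of $p$. It suffices to compute $\hat Z$ that differs from the true $Z$ by more than 1 in fewer than $K$ coordinates. Indeed, $\Gamma=\{l:\hat Z(l)\ge z\lambda\}$ then has at most $p^{N(z)+o(1)}$ members, of which $p^{\alpha(z)+o(1)}$ are useful, and the sign of $X_\Gamma$ succeeds.

Let $e_k$ be the $k$th elementary symmetric polynomial. The next lemma is also proved at the end.

**Lemma 3.** *Fix $k\ge1$ with $n^{k-1}\le p$, and let $\xi$ be an $n\times p$ standard normal matrix. There is a constant $C_k$ such that, with probability tending to 1, the following polynomial in $(a,u)\in\mathbb R^n\times\mathbb R^p$ is a sum of squares:*

$$L^{C_k}\|a\|_2^{4k}\Big[p(p+n^k)\|u\|_2^4+n^{2k}\|u\|_4^4\Big]-\Big(\sum_lu_l\,e_k(a_1\xi_{1l},\dots,a_n\xi_{nl})\Big)^4. \qquad [8]$$

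Let $x$ now denote the forged, clipped matrix. Introduce variables $w_i,\mu'_l,\xi'_{il}$ and matrices of variables $M_1,\dots,M_j$. Put $Z'_l=n^{-1/2}\sum_i(\mu'_l+\xi'_{il})$, and impose these constraints:

- $w_i^2=w_i$, $\ \sum_i(1-w_i)\le m$, and $w_i(x_{il}-\mu'_l-\xi'_{il})=0$.
- $|\mu'_l|\le\mu_0$, $\ |\xi'_{il}|\le3\sqrt L$, and $|Z'_l|\le\tau+3\sqrt L$.
- For $k\le j$, the polynomial **8** formed from $\xi'$ equals $\|M_k\mathbf m(a,u)\|^2$ coefficient by coefficient. Here $\mathbf m$ lists the monomials of degree $2k+2$, and the entries of $M_k$ are bounded by $p^{O(1)}$.

The true data satisfy these constraints with probability tending to 1. The bound on $M_k$ follows by integrating **8** against a Gaussian law.

Semidefinite programming finds, in polynomial time, a *pseudo-expectation* $\tilde E$ of any fixed degree for this system (6, 7). This is a linear functional with $\tilde E1=1$ that vanishes on multiples of the equalities and is nonnegative on squares times products of the inequalities. We take the degree large in terms of $j$ and output $\hat Z=\tilde EZ'$. All coefficients below are $p^{O(1)}$, so inverse-polynomial numerical accuracy suffices.

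The bounds on polynomials below are meant as consequences of the constraints in this sense. Such bounds can be multiplied, because

$$2(AB-fg)=(A-f)(B+g)+(A+f)(B-g).$$

Also $(\tilde Ef)^q\le\tilde Ef^q$ for even $q$.

Let $B$ be the set of forged rows and put $a_i=1-w_i1_{\{i\notin B\}}$. Then $a_i^2=a_i$ and $\sum_ia_i\le2m$. Define

$$y_l=n^{-1/2}\sum_ia_i\xi_{il},\qquad y'_l=n^{-1/2}\sum_ia_i\xi'_{il},\qquad \Delta_l=y'_l-y_l.$$

Since $(1-a_i)(\mu'_l+\xi'_{il}-\mu(l)-\xi_{il})=0$, we have $|Z'_l-Z(l)-\Delta_l|\le4m\tau/n=o(1)$. In particular, $|\Delta_l|\le L_p$.

For $q\ge2$, the power sums $P_q=\sum_i(a_i\xi_{il})^q$ are bounded by $L_pm\le L_pm^{q/2}$. Write $e_{kl}=e_k(a_1\xi_{1l},\dots,a_n\xi_{nl})$. The formal identity

$$e^{t\sqrt n\,y_l}=\Big(\sum_ke_{kl}t^k\Big)\exp\Big(\sum_{q\ge2}(-t)^qP_q/q\Big)$$

gives $n^{j/2}y_l^j=\sum_{k=0}^jc_{kl}e_{kl}$, with polynomials $|c_{kl}|\le L_pm^{(j-k)/2}$.

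Fix any set $\Gamma$ of $K$ features and polynomials $|u_l|\le L_p$. Substitute $u_lc_{kl}1_{\{l\in\Gamma\}}$ for $u_l$ in **8**, and use $n^k\le np\le Kp$. The term $k=0$ is bounded directly, using $K\le p$. With Eq. **7**, this yields

$$\Big|\tilde E\sum_{l\in\Gamma}u_ly_l^j\Big|^4\le L_p(m/n)^{2j}K^2p(p+n^j)=o(K^4). \qquad [9]$$

The constraints give the same bound for $y'$. Nonnegative binary forms are sums of squares, so $\tilde E$ respects the inequalities

$$\Delta_l^j\le2^j\big(y_l^j+(y'_l)^j\big)\quad(j\text{ even}),\qquad \Delta_l^{j+1}\le2^j\Delta_l\big((y'_l)^j-y_l^j\big)\quad(j\text{ odd}).$$

Apply Eq. **9** with $u_l=1$ or $u_l=\Delta_l$, respectively. We obtain $\sum_{l\in\Gamma}(\tilde E\Delta_l)^{2\lceil j/2\rceil}=o(K)$, uniformly in $\Gamma$. So there cannot be $K$ coordinates with $|\hat Z(l)-Z(l)|>1$. ∎

**Numerical Examples.** Table 1 evaluates the formulas at the regular-growth parameters used in ref. 1. The critical number of forged samples is $n^{\kappa^*/\theta}$. Increasing $r$ beyond $r_0$ does not raise it.

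*Table 1. Boundary, sensitivity, and breakdown exponent for $\theta=0.4$*

| $\beta$ | $\rho$ | $C^*$ | $\kappa^*/\theta$ as $r\downarrow\rho$ | $\kappa^*/\theta$ for $r\ge r_0$ |
|---|---|---|---|---|
| 0.35 | 0.05 | 0.2 | 7/12 | 5/8 |
| 0.45 | 0.15 | 0 | 1/2 | 13/24 |
| 0.55 | 0.304 | 0 | 1/2 | 1/2 |

**Relation to Robust Estimation.** The phase diagram has been extended to sparse precision matrices (8) and to several classes (9), in both cases with genuine training data. We know of no earlier version that allows forged samples.

The closest earlier result is that of Brennan and Bresler (10) on robust sparse mean estimation. It assumes a bipartite planted clique conjecture and $o(\sqrt p)$ nonzero coordinates. In our calibration its barrier falls at $m\approx\sqrt n$, so it anticipates the value $\kappa^*=\theta/2$ for $\beta>1/2$. Estimation is a different task, because classification succeeds at signal strengths where $\mu$ cannot be estimated. The dependence on $r$, the exponents above $\theta/2$, and the $\sqrt\eta$ law appear to be new. Canonne et al. (11) showed, for mean testing, that an adversary gains power by seeing the sample.

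Several techniques are borrowed. Hiding a direction by moment matching goes back to ref. 12, and was used for perturbed sparse PCA in ref. 13. The Jensen step in Eq. **6** is modeled on ref. 4. Programs that carry their own certificates come from refs. 6 and 7. *Lemma 3* uses the Schatten-norm approach of ref. 14, applied here to tensors of any fixed order.

We have not determined the exact boundary at a fixed $\eta$, and we have not treated the no-growth and slow-growth regimes of ref. 1.

***Proof of Lemma 2:*** Let $j$ be the least integer with $j(\theta-\kappa)\ge b$. Since $\kappa>\kappa^*$, we have $\kappa>\theta/2$ and $1-2b<j(2\kappa-\theta)$. By *Lemma 1*, we can take $z<z_0$ so close to $z_0$ that $b'=1-\alpha(z)\ge\beta$ satisfies

$$(j-1)(\theta-\kappa)<b',\qquad 1-2b'<j(2\kappa-\theta),\qquad z^2<b',\qquad \Psi(z)<0. \qquad [10]$$

*The construction.* Put $t=z\lambda$ and $d=\max\{t,\tau\}+1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define

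$$g(T)=\epsilon\psi(T+d-t)\varphi(T+d-\tau),\qquad \gamma(T)=\epsilon(1-\psi(T-t))\varphi(T-\tau),$$

so that $\epsilon\varphi(T-\tau)=\gamma(T)+g(T-d)$. The support of $g$ lies in $T\ge t-d$, and $\varphi(T+d-\tau)/\varphi(T)=e^{-(d-\tau)T-(d-\tau)^2/2}$ with $d-\tau\ge1$. The support of $\gamma$ lies in $T\le t+1$. Hence, uniformly in $T$ and for $0\le i\le2j$,

$$g(T+1)+|g^{(i)}(T)|\le p^{-b'+o(1)}\varphi(T),\qquad \gamma(T)\le p^{z^2-b'+o(1)}\varphi(T). \qquad [11]$$

Let $\nu_i=(-dH)^i+d^{2j-1}H^i$, and note that $\nu_{2j-1}=0$. Set $c_i=-\nu_i/i!$ for $1\le i<2j$, $\ c_{2j}=\sum_{i<2j}|c_i|$, and $c_i=0$ for $i>2j$. Then $|c_i|\le L_pH^{\min\{i,2j-2\}}$. Define

$$\epsilon F_1=\gamma(T)\varphi(W)+g(T)\varphi(W+dH),$$

$$\begin{aligned}(1-\epsilon)F_0={}&(1-\epsilon)\varphi(T)\varphi(W)+d^{2j-1}\big[g(T)\varphi(W-H)-g(T+1)\varphi(W)\big]\\&+\sum_{i=1}^{2j}c_i\big[g(T)\mathrm{He}_i(W)-H^{-i}g^{(i)}(T)\big]\varphi(W).\end{aligned}$$

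Thus useful features with high z scores are moved down by $d$, and useless features are perturbed to cancel the first $2j-1$ Hermite moments of $W$.

*Admissibility.* For every $s$, we have $g(T+s)\varphi(W)\equiv g(T)\varphi(W-sH)$. Differentiating at $s=0$ gives $g^{(i)}(T)\varphi(W)\equiv H^ig(T)\mathrm{He}_i(W)\varphi(W)$. So $F_0$ and $F_1$ have the required marginals, and clearly $F_1\ge0$.

The choice of $c_{2j}$ ensures that $\sum_ic_i\mathrm{He}_i(W)\ge-O(c_{2j})\ge-L_pH^{2j-2}$ for all $W$. Since $H^2\sim p^{\theta-\kappa}$, Eqs. **10** and **11** give, for small $\delta>0$,

$$(1-\epsilon)F_0\ge(1-p^{-2\delta})\varphi(T)\varphi(W),\qquad |f/\varphi-1|\le p^{-2\delta}.$$

So the pair is admissible. Because $\chi>-1$, Eq. **3** also gives $\ell_B\ge1-p^{-\delta}$.

*The Hermite coefficients.* By Eq. **3**,

$$V_0=\vartheta\int\frac{(\gamma+g)^2}f,\qquad V_i=\Big[(\nu_i+i!\,c_i)^2+\vartheta(dH)^{2i}\Big]\int\frac{g^2}f\quad(i\ge1).$$

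Eq. **11** gives $\int g^2/f\le p^{-2b'+o(1)}$, and hence $p\vartheta\int g^2/f\le p^{-r_0+o(1)}$. With $\Phi$ the normal distribution function, and since $z<2\sigma$,

$$p\vartheta\int\gamma^2/f\le2p\vartheta\epsilon^2e^{\tau^2}\Phi(t+1-2\tau)\le p^{\Psi(z)+o(1)}.$$

This proves the claim for $i=0$ when $\delta$ is small.

The quantity $(\nu_i+i!\,c_i)^2$ vanishes for $1\le i<2j$, and is at most $L_p(dH)^{2i}$ uniformly in $i\ge2j$. For small $\delta$, we have $(dH)^2/\Lambda=p^{\theta/2-\kappa+\delta+o(1)}<1$. Therefore, uniformly in $i\ge1$,

$$pV_i\Lambda^{-i}\le p^{1-2b'-j(2\kappa-\theta)+2j\delta+o(1)}+p^{-r_0+o(1)}.$$

By Eq. **10**, this is at most $p^{-\delta}$ when $\delta$ is small enough. ∎

***Proof of Lemma 3:*** Write $f\preceq g$ if $g-f$ is a sum of squares, and put $d=n^k$.

We use the iterated noncommutative Khintchine inequality (15, 16). Let $g^1,\dots,g^q$ be independent standard normal vectors and $M_{s_1\dots s_q}$ fixed matrices, with $q$ fixed and all dimensions $p^{O(1)}$. A *flattening* is a matrix obtained from this array by attaching each $s_t$ to either the row index or the column index. The inequality states that every fixed $L^h$ norm of $\|\sum g^1_{s_1}\cdots g^q_{s_q}M_{s_1\dots s_q}\|$ is at most $L_p$ times the largest operator norm of a flattening.

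*Reduction to a quartic form.* Assign each row of $\xi$ independently and uniformly to one of $k$ blocks. Then $e_k(a_1\xi_{1l},\dots,a_n\xi_{nl})$ is $k^k/k!$ times the average, over assignments, of the product of the $k$ block sums. The fourth power of an average is $\preceq$ the average of the fourth powers. So it suffices to prove **8** for each fixed assignment, with $L^{C_k}$ replaced by a random factor of mean at most $L_p$, and then apply Markov's inequality. Below, all bounds hold up to random factors whose fixed moments are at most $L_p$.

Let $s_l$ be the first block of column $l$, and $t_l$ the tensor product of its other blocks ($t_l=1$ if $k=1$). Put $\Theta=\sum_lu_ls_lt_l^\top$. Two applications of Cauchy–Schwarz show that the fourth power in question is $\preceq\|a\|_2^{4k}\|\Theta\Theta^\top\|_F^2$. With $A_{ll'}=\langle s_l,s_{l'}\rangle$ and $C_{ll'}=\langle t_l,t_{l'}\rangle$,

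$$\|\Theta\Theta^\top\|_F^2=\sum_{l_1,l_2,l_3,l_4}u_{l_1}u_{l_2}u_{l_3}u_{l_4}\,A_{l_1l_2}C_{l_2l_3}A_{l_3l_4}C_{l_4l_1}. \qquad [12]$$

*Four distinct indices.* These terms form $(u\otimes u)^\top M(u\otimes u)\preceq\|M\|\,\|u\|_2^4$, where $M$ is indexed by $(l_1,l_3)$ on the left and $(l_2,l_4)$ on the right. By averaging over random four-colorings of the features, we may restrict $l_1,\dots,l_4$ to four disjoint sets, at the cost of a constant. Then $M$ is multilinear in $4k$ independent Gaussian arrays, one for each color and block.

Expanding the inner products introduces $2k$ sample indices. Each joins one of $l_1,l_3$ to one of $l_2,l_4$, and each feature index meets $k$ of them. In a flattening, call an index *split* if it occurs on both sides. The flattening is a direct sum of all-ones matrices, and its squared norm is the product of the ranges of the unsplit indices. A sample index can be unsplit only if one of its two feature indices is split. If $q$ feature indices are split, the squared norm is therefore at most

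$$p^{4-q}d^{\min\{q,2\}}\le p^2(p+d)^2.$$

Hence $\|M\|\le p(p+d)$.

*Repeated indices.* The same argument with two colors shows that the off-diagonal parts $A^\circ,C^\circ$ have norm at most $p$, because $n\le p$ and $n^{k-1}\le p$. The diagonal entries of $A$ and $C$ are at most $n$ and $n^{k-1}$. Their off-diagonal entries are at most the square roots of these numbers in absolute value. There are four patterns.

1. *One pair and two single indices.* For each repeated index $l$, we get $u_l^2$ times a quadratic form of norm at most $pd$. If the pair shares an $A$ factor, the matrix is $A_{ll}$ times $A^\circ$ scaled on both sides by $(C_{ll'})_{l'\ne l}$, and has norm at most $n\cdot n^{k-1}\cdot p$. The case of a shared $C$ factor is symmetric. If the pair is opposite in the cycle, the matrix has entries at most $d$. The total is $\preceq pd\|u\|_2^4$.

2. *Two pairs.* The coefficient of $u_l^2u_{l'}^2$ is at most $d\max\{n,n^{k-1}\}\le pd$.

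3. *A triple and a single index.* The coefficient is at most $d^{3/2}$ in absolute value, and $\pm d^{3/2}u_l^3u_{l'}\preceq(d^2/p)u_l^4+pd\,u_l^2u_{l'}^2$.

4. *All equal.* The total is $\preceq d^2\|u\|_4^4$.

Summing, the form **12** is $\preceq p(p+d)\|u\|_2^4+d^2\|u\|_4^4$, up to the permitted random factor. ∎
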